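\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\sfG}{\mathsf{G}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Short Proofs for Values of Games in Information Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Information Attribution splits mutual information among predictors by means of a coalitional game whose players form a boolean algebra and whose coalitions are down-sets. Kroupa, Vannucci, and Votroubek characterized the positive sharing values and the random-order values on the space of all games of this kind. We give short, self-contained proofs of their main results, valid for every finite partially ordered set of players. The proofs rest on two lemmas of a few lines each. A further short argument shows that the two classes of values coincide, which corrects a strict inclusion asserted in that paper. We also exhibit a positive value on the $8$-player boolean algebra that is an average of the values of two inconsistent selectors.
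\end{abstract}

\end{frontmatter}

\section{Introduction}

Cooperative game theory offers a way to divide the information that several random variables carry about a target variable. In Information Attribution, due to Ay, Polani, and Virgo \cite{APV}, every set of input variables is a player, and a coalition must contain all subsets of each of its members. The resulting game is monotone, and its grand coalition is worth the mutual information. Hence any value that distributes the total worth, and is nonnegative on monotone games, gives a nonnegative decomposition. The choice made in \cite{APV} is the hierarchical value of Faigle and Kern \cite{FK}.

Kroupa, Vannucci, and Votroubek \cite{KVV} studied the alternatives. Their paper\footnote{All our references and corrections concern the arXiv text \cite{KVV}. We have not consulted the later journal version, \emph{Values of games over Boolean player sets}.} addresses the following question:
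\begin{quote}
Which values arise by sharing Harsanyi dividends, and which of them arise by letting the players arrive in a random order?
\end{quote}
Our aim is a simpler proof of their answer. Below we fix the setting (Section~\ref{sec:assum}), state the results (Section~\ref{sec:problem}), review related work (Section~\ref{sec:earlier}), and explain the simplification (Section~\ref{sec:outline}).

\subsection{The assumptions}\label{sec:assum}

The players form a nonempty finite partially ordered set, and the feasible coalitions are its down-sets. This covers the boolean algebras of \cite{KVV}. It also covers the standard model, in which distinct players are incomparable. As in \cite{KVV}, a value is defined on the linear space of \emph{all} games on these coalitions, and the axioms are imposed on that whole space.

\subsection{Characterization problem}\label{sec:problem}

The concluding section of \cite{KVV} singles out three statements, namely its Propositions 2, 3, and 5. We regard them together as the main theorem of that paper and prove all three. The terms are defined in Sections~\ref{sec:games} and~\ref{sec:values}.
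\begin{itemize}
\item[(A)] A positive value is a sharing value exactly when it satisfies Linearity, Efficiency, and Null player axiom (Proposition~\ref{pro:A}).
\item[(B)] The random-order values are the sharing values induced by probability distributions concentrated on consistent selectors (Proposition~\ref{pro:B}).
\item[(C)] Under Linearity, Positivity, and Null player axiom, each player receives a fixed nonnegative combination of that player's marginal contributions (Proposition~\ref{pro:C}).
\end{itemize}
It is further asserted in \cite[Section 3.3]{KVV} that some positive sharing values are not random-order values. In fact the two classes are equal (Proposition~\ref{pro:equal}). This correction does not affect (A)--(C).

\subsection{Earlier work, briefly}\label{sec:earlier}

In the standard model, random-order values were axiomatized by Weber \cite{Weber}. Their relation to selectors and sharing values was studied by Derks, Haller, and Peters \cite{DHP}; see also \cite{DLV}. The paper \cite{KVV} adapts the approach of \cite{DHP} to ordered players. It contains the only proofs of (A) and (B) in that setting known to us, and we compare our proofs with those.

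Several of our ingredients are borrowed. Evaluating a linear value on unanimity games goes back to Shapley \cite{Shapley}, and it is used in \cite{KVV} for one direction of (A) and for averages of selectors. The selector attached to an ordering, and the idea of ranking last the player selected from the grand coalition, come from \cite{DHP,KVV}. The test games in our proof of (C) are those of Weber \cite{Weber}, restricted to down-sets.

Proposition~\ref{pro:equal} is the down-set form of Weber's axiomatization. Other proofs and variants for the standard model are in \cite{Derks05,CM}, and a network flow representation for the related cost sharing problem is in \cite{MV}. Bilbao, Lebr\'on, and Jim\'enez \cite{BLJ} carried Weber's theory over to convex geometries, which include the lattices of down-sets. We therefore do not claim that axiomatization as new. Our proof of it combines a separating hyperplane, as in Derks' proof that the Weber set contains the core \cite{Derks92}, with the usual dynamic programming recursion for longest paths.

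\subsection{Outline and methodology}\label{sec:outline}

We describe a linear value by the matrix of its payoffs in unanimity games, and we never compute a Harsanyi dividend. The savings are as follows.
\begin{itemize}
\item For (A), the paper \cite{KVV} shows by induction that certain dividends vanish and then verifies the axioms (its Proposition 1 and Lemma 5). Here a dimension count turns Null player axiom into a condition on the matrix, and both directions follow at once.
\item For (B), it constructs two maps between linear extensions and consistent selectors, proves them mutually inverse, and matches sums of dividends in both directions (its Lemmas 1--4). Here the matrix of a marginal vector is read off in one line. It then suffices that one of the maps is onto, which is a short induction.
\item For (C), it expands dividends into iterated alternating sums (its Remark~1) and appeals to a test game that is not constructed. Here one explicit family of games gives both the coefficients and their signs.
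\end{itemize}

Section~\ref{sec:games} introduces the games. Statements (A)--(C) are proved in Section~\ref{sec:values} using only elementary linear algebra. The additional Proposition~\ref{pro:equal} also uses the separation of a point from a polytope. Section~\ref{sec:concl} concludes, and \ref{a:8} contains two examples.

\section{Coalitional Games With a Partially Ordered Set of Players}\label{sec:games}

Our notation mostly follows \cite{KVV}. We write $S\setminus i$ for $S\setminus\{i\}$. The symbol $[\,\cdot\,]$ equals $1$ if the enclosed condition holds and $0$ otherwise.

\subsection{Players and coalitions}

Let $(P,\preceq)$ be the ordered set of \emph{players}. A \emph{coalition} is a down-set of $P$, that is, a set $S\subseteq P$ such that $j\preceq i\in S$ implies $j\in S$. The family of coalitions is $\calD$, and $S^*$ is the set of maximal elements of $S$. Put
\[
\calD_+=\calD\setminus\{\emptyset\},\qquad \calD_i=\{S\in\calD\mid i\in S^*\},\quad i\in P.
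\]
For $i\in S\in\calD$, the set $S\setminus i$ is a coalition exactly when $S\in\calD_i$.

A \emph{linear extension} is an order-preserving bijection $f\colon P\to\{1,\dots,|P|\}$, and $\calL(P)$ is the set of all of them. If $t$ is maximal in $P$, then any linear extension of $P\setminus t$ becomes one of $P$ by ranking $t$ last. For $f\in\calL(P)$ and $i\in P$, the set
\[
S_f(i)=\{j\in P\mid f(j)\le f(i)\}
\]
belongs to $\calD_i$.

\subsection{Coalitional games}

A \emph{game} is a function $v\colon\calD\to\R$ with $v(\emptyset)=0$. The games form a linear space $\sfG$. A game is \emph{monotone} if $v(S)\le v(T)$ whenever $S\subseteq T$. The \emph{marginal contributions} of player $i$ are the numbers
\[
\partial_i v(S)=v(S)-v(S\setminus i),\qquad S\in\calD_i,
\]
and $i$ is \emph{null} in $v$ if they all vanish.

The \emph{unanimity game} of $T\in\calD_+$ is $u_T(S)=[T\subseteq S]$. When the nonempty coalitions are listed by size, the array $(u_T(S))$ is triangular with unit diagonal. Hence the unanimity games form a basis of $\sfG$. The coordinates $\hat v(T)$ of $v$ in this basis are its \emph{Harsanyi dividends}. Directly from the definitions,
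\begin{equation}\label{eq:key}
\partial_i u_T(S)=[\,i\in T\subseteq S\,],\qquad S\in\calD_i,\ T\in\calD_+.
\end{equation}

\begin{lemma}\label{lem:null}
The space of games in which player $i$ is null has the basis $\{u_T\mid T\in\calD_+\setminus\calD_i\}$.
\end{lemma}

\begin{proof}
The listed games are linearly independent. They lie in the space by \eqref{eq:key}, because $i\in T\subseteq S$ and $i\in S^*$ force $i\in T^*$. Any game $v$ in the space is determined by its restriction to $\calD_+\setminus\calD_i$, since for $S\in\calD_i$ we have $v(S)=v(S\setminus i)$ and $S\setminus i\notin\calD_i$. So the dimension is at most $|\calD_+\setminus\calD_i|$.
\end{proof}

\section{Values}\label{sec:values}

A \emph{value} is a map $\phi\colon\sfG\to\R^P$. We consider four axioms.
\begin{description}
\item[Linearity] The map $\phi$ is linear.
\item[Efficiency] $\sum_{i\in P}\phi_i(v)=v(P)$ for all $v\in\sfG$.
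\item[Positivity] If $v$ is monotone, then $\phi_i(v)\ge 0$ for all $i\in P$.
\item[Null player axiom] If $i$ is null in $v$, then $\phi_i(v)=0$.
\end{description}
The \emph{matrix} of a linear value $\phi$ is the function $q(T,i)=\phi_i(u_T)$ on $\calD_+\times P$. Every real function $q$ on $\calD_+\times P$ is the matrix of exactly one linear value, namely
\begin{equation}\label{eq:matrix}
\phi_i(v)=\sum_{T\in\calD_+}q(T,i)\cdot\hat v(T).
\end{equation}

\subsection{Random-order values}\label{sec:ro}

The \emph{marginal vector} of a game $v$ for $f\in\calL(P)$ has the coordinates $\Delta^f_i(v)=\partial_i v(S_f(i))$.

\begin{definition}
A \emph{random-order value} is a value $\phi^r=\sum_{f\in\calL(P)}r(f)\cdot\Delta^f$, where $r$ is a probability distribution on $\calL(P)$.
\end{definition}

Each $\Delta^f$ satisfies the four axioms, Efficiency being a telescoping sum. Therefore so does each $\phi^r$. Let $\alpha_f(T)$ be the member of $T\in\calD_+$ ranked last by $f$. By \eqref{eq:key}, the matrix of $\Delta^f$ is
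\begin{equation}\label{eq:marg}
\Delta^f_i(u_T)=[\,i\in T\subseteq S_f(i)\,]=[\,\alpha_f(T)=i\,].
\end{equation}

\subsection{Selectors}

A \emph{selector} is a map $\alpha\colon\calD_+\to P$ with $\alpha(T)\in T^*$ for all $T$. It is \emph{consistent} if $S\subseteq T$ and $\alpha(T)\in S^*$ imply $\alpha(S)=\alpha(T)$, for all $S,T\in\calD_+$. The \emph{selector value} $\delta^\alpha$ pays each dividend $\hat v(T)$ to the player $\alpha(T)$. In other words, it is the linear value with matrix $[\alpha(T)=i]$.

\begin{lemma}\label{lem:onto}
The consistent selectors are exactly the maps $\alpha_f$ with $f\in\calL(P)$.
\end{lemma}

\begin{proof}
The last member of $T$ is maximal in $T$, and it is also last in every subset of $T$ containing it. So $\alpha_f$ is a consistent selector.

For the converse we use induction on $|P|$, the case $|P|=1$ being trivial. Let $\alpha$ be consistent and put $t=\alpha(P)$. Since $t$ is maximal in $P$, consistency gives $\alpha(T)=t$ for every coalition $T$ containing $t$. The other coalitions are the down-sets of $P\setminus t$, and on them $\alpha=\alpha_g$ for some $g\in\calL(P\setminus t)$ by induction. Extend $g$ to $f$ by ranking $t$ last. Then $\alpha=\alpha_f$.
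\end{proof}

\subsection{Sharing values}

\begin{definition}
A \emph{sharing system} is a function $q$ on $\calD_+\times P$ such that each $q(T,\cdot)$ is a probability distribution vanishing outside $T^*$. The \emph{sharing value} $\pi^q$ is the linear value \eqref{eq:matrix} with matrix $q$.
\end{definition}

We begin with statement (A), which is \cite[Proposition 2]{KVV}.

\begin{proposition}\label{pro:A}
A positive value is a sharing value if, and only if, it satisfies Linearity, Efficiency, and Null player axiom.
\end{proposition}

\begin{proof}
Both conditions include Linearity, so let $\phi$ be a positive linear value with matrix $q$. Unanimity games are monotone, hence $q\ge 0$. Efficiency can be tested on a basis, so it says that $\sum_i q(T,i)=u_T(P)=1$ for all $T\in\calD_+$. By Lemma~\ref{lem:null}, Null player axiom says that $q(T,i)=0$ whenever $i\notin T^*$. Thus the two axioms hold exactly when $q$ is a sharing system.
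\end{proof}

A probability distribution $p$ on the selectors induces the sharing system
\[
q_p(T,i)=\sum_\alpha p(\alpha)\cdot[\,\alpha(T)=i\,].
\]
We have $\pi^{q_p}=\sum_\alpha p(\alpha)\cdot\delta^\alpha$, since both sides have the matrix $q_p$. The next result is statement (B), which is \cite[Proposition 3]{KVV}.

\begin{proposition}\label{pro:B}
A value is a random-order value if, and only if, it equals $\pi^{q_p}$ for some probability distribution $p$ that vanishes on all inconsistent selectors.
\end{proposition}

\begin{proof}
By \eqref{eq:marg}, $\Delta^f=\delta^{\alpha_f}$. By Lemma~\ref{lem:onto}, the sets $\{\Delta^f\mid f\in\calL(P)\}$ and $\{\delta^\alpha\mid\alpha\text{ consistent}\}$ are therefore equal. The two classes in the statement are their convex hulls.
\end{proof}

It remains to prove statement (C), which is \cite[Proposition 5]{KVV}.

\begin{proposition}\label{pro:C}
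If $\phi$ satisfies Linearity, Positivity, and Null player axiom, then there are numbers $\beta_i(S)\ge0$ such that
\begin{equation}\label{eq:beta}
\phi_i(v)=\sum_{S\in\calD_i}\beta_i(S)\cdot\partial_i v(S),\qquad v\in\sfG,\ i\in P.
\end{equation}
\end{proposition}

\begin{proof}
Fix $i$. For $S\in\calD_i$ consider the monotone game $z_S(T)=[\,T\supsetneq S\setminus i\,]$. For every $T\in\calD_i$,
\[
\partial_i z_S(T)=[\,T\setminus i\supseteq S\setminus i\,]-[\,T\setminus i\supsetneq S\setminus i\,]=[\,T=S\,].
\]
Hence $i$ is null in $v-\sum_{S\in\calD_i}\partial_i v(S)\cdot z_S$. Applying $\phi_i$ to this game gives \eqref{eq:beta} with $\beta_i(S)=\phi_i(z_S)\ge0$.
\end{proof}

This completes the proof of (A)--(C).

\subsection{Positive sharing values}

We now show that Propositions~\ref{pro:A} and~\ref{pro:B} describe the same class.

\begin{proposition}\label{pro:equal}
For a value $\phi$ on $\sfG$, the following are equivalent.
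\begin{enumerate}
\item $\phi$ is a random-order value.
\item $\phi$ is a positive sharing value.
\item $\phi$ satisfies Linearity, Efficiency, Positivity, and Null player axiom.
\end{enumerate}
\end{proposition}

\begin{proof}
We noted $1\Rightarrow3$ in Section~\ref{sec:ro}, and $2\Leftrightarrow3$ is Proposition~\ref{pro:A}. Suppose that $\phi$ satisfies 3 but not 1. In the finite-dimensional space of linear values, $\phi$ then lies outside the convex hull of the finitely many $\Delta^f$. So some linear functional is strictly larger at $\phi$ than at every $\Delta^f$. In terms of matrices, this functional has the form
\[
\chi\mapsto\sum_{T,i}c(T,i)\cdot\chi_i(u_T)=\sum_i\chi_i(v_i),\qquad\text{where } v_i=\sum_T c(T,i)\cdot u_T.
\]
Define a game $w$ by $w(\emptyset)=0$ and
\[
w(S)=\max_{i\in S^*}\bigl(w(S\setminus i)+\partial_i v_i(S)\bigr),\qquad S\in\calD_+.
\]
Then $\partial_i v_i\le\partial_i w$ on $\calD_i$, so $\phi_i(v_i)\le\phi_i(w)$ by \eqref{eq:beta}. Starting from $S=P$, repeatedly remove a player attaining the maximum, and rank the players in the reverse order of removal. This gives $f\in\calL(P)$ with $\Delta^f_i(w)=\Delta^f_i(v_i)$ for all $i$. By Efficiency of $\phi$ and $\Delta^f$,
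\[
\sum_i\phi_i(v_i)\le\sum_i\phi_i(w)=w(P)=\sum_i\Delta^f_i(w)=\sum_i\Delta^f_i(v_i),
\]
which contradicts the choice of the functional.
\end{proof}

The paper \cite{KVV} asks which distributions $p$ on the selectors make $\pi^{q_p}$ positive. By Propositions~\ref{pro:B} and~\ref{pro:equal}, this happens exactly when $q_p=q_{p'}$ for some distribution $p'$ concentrated on consistent selectors.

The value $\pi^{q_p}$ need not determine $p$. This is why \cite[Example 5]{KVV}, a positive value represented with the help of an inconsistent selector, does not establish the strict inclusion claimed there. Example~\ref{ex:rewrite} rewrites it as a random-order value.

It is also conjectured in \cite[Section 3.3]{KVV} that, if $\pi^{q_p}$ is positive, then $p$ gives the inconsistent selectors total probability at most $\frac12$. As a statement about the given $p$, this is false by Example~\ref{ex:conj}. If one may replace $p$ by another distribution inducing the same value, then it is true, and that probability can be made zero.

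\section{Conclusions}\label{sec:concl}

The main results of \cite{KVV} follow from the formula \eqref{eq:key}, a dimension count, a short induction, and Weber's test games. None of these uses the boolean structure, so the results hold for the down-sets of every finite partially ordered set.

For information decomposition, Proposition~\ref{pro:equal} shows that positive sharing values offer no freedom beyond the choice of a distribution on linear extensions. This conclusion requires the axioms on all of $\sfG$. We have not considered values that satisfy them only on the games arising from Information Attribution.

\appendix
\section{Selectors for the $8$-player boolean algebra}\label{a:8}

Let $P$ be the boolean algebra with atoms $a,b,c$, and let $\langle\,\cdot\,\rangle$ denote the down-set generated by the listed players. For an ordering $xyz$ of the atoms, let $\alpha_{xyz}$ be the selector of the linear extension
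\[
\bot,\ x,\ y,\ z,\ a\vee c,\ b\vee c,\ a\vee b,\ \top.
\]
These selectors agree outside the four coalitions in Table~\ref{tab:sel}. The table defines three more selectors $\beta,\gamma,\gamma'$, which make the same common choices on all other coalitions. All three are inconsistent: compare the last column with $\langle a,b\rangle$ for $\beta$, and with $\langle a,c\rangle$ for $\gamma$ and $\gamma'$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cccc|}\hline
\emph{Selector} & $\langle a,b\rangle$ & $\langle a,c\rangle$ & $\langle b,c\rangle$ & $\langle a,b,c\rangle$\\ \hline
$\alpha_{abc}$ & $b$ & $c$ & $c$ & $c$\\
$\alpha_{bac}$ & $a$ & $c$ & $c$ & $c$\\
$\alpha_{bca}$ & $a$ & $a$ & $c$ & $a$\\
$\alpha_{cba}$ & $a$ & $a$ & $b$ & $a$\\ \hline
$\beta$ & $b$ & $a$ & $c$ & $a$\\
$\gamma$ & $b$ & $a$ & $c$ & $c$\\
$\gamma'$ & $a$ & $c$ & $b$ & $a$\\ \hline
\end{tabular}
\caption{Four consistent and three inconsistent selectors}
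\label{tab:sel}
\end{table}

\begin{example}\label{ex:rewrite}
The value in \cite[Example 5]{KVV} is $(1-t)\delta^{\alpha_{bac}}+t\delta^\beta$. Comparing the choices column by column gives $\delta^{\alpha_{bac}}+\delta^\beta=\delta^{\alpha_{abc}}+\delta^{\alpha_{bca}}$. For $0\le t\le\frac12$, the value is thus the random-order value
\[
(1-2t)\,\delta^{\alpha_{bac}}+t\,\delta^{\alpha_{abc}}+t\,\delta^{\alpha_{bca}}.
\]
\end{example}

\begin{example}\label{ex:conj}
The same comparison gives $\delta^\gamma+\delta^{\gamma'}=\delta^{\alpha_{abc}}+\delta^{\alpha_{cba}}$. Put $p(\gamma)=p(\gamma')=\frac12$. Then $\pi^{q_p}$ is a random-order value, hence positive, although the inconsistent selectors have total probability $1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{APV} N.~Ay, D.~Polani, N.~Virgo, Information decomposition based on cooperative game theory, Kybernetika 56 (2020) 979--1014.

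\bibitem{BLJ} J.~M. Bilbao, E.~Lebr\'on, N.~Jim\'enez, Probabilistic values on convex geometries, Annals of Operations Research 84 (1998) 79--95.

\bibitem{CM} J.~N. Clark, S.~Montgomery-Smith, Shapley-like values without symmetry, arXiv:1809.07747 (2018).

\bibitem{Derks92} J.~Derks, A short proof of the inclusion of the core in the Weber set, International Journal of Game Theory 21 (1992) 149--150.

\bibitem{Derks05} J.~Derks, A new proof for Weber's characterization of the random order values, Mathematical Social Sciences 49 (2005) 327--334.

\bibitem{DHP} J.~Derks, H.~Haller, H.~Peters, The selectope for cooperative games, International Journal of Game Theory 29 (2000) 23--38.

\bibitem{DLV} J.~Derks, G.~van der Laan, V.~Vasil'ev, Characterizations of the random order values by Harsanyi payoff vectors, Mathematical Methods of Operations Research 64 (2006) 155--163.

\bibitem{FK} U.~Faigle, W.~Kern, The Shapley value for cooperative games under precedence constraints, International Journal of Game Theory 21 (1992) 249--266.

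\bibitem{KVV} T.~Kroupa, S.~Vannucci, T.~Votroubek, Values of games for information decomposition, arXiv:2207.05519 (2022).

\bibitem{MV} H.~Moulin, R.~Vohra, Characterization of additive cost sharing methods, Economics Letters 80 (2003) 399--407.

\bibitem{Shapley} L.~S. Shapley, A value for $n$-person games, in: Contributions to the Theory of Games II, Princeton University Press, 1953, pp.~307--317.

\bibitem{Weber} R.~J. Weber, Probabilistic values for games, in: A.~E. Roth (Ed.), The Shapley Value, Cambridge University Press, 1988, pp.~101--119.

\end{thebibliography}

\end{document}
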